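\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}
{\Large\bf Gross Substitutability Does Not Ensure\\[5pt]
Convergence of Market Processes\\[5pt]
with Local Information}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{10pt}\hrule\vspace{10pt}

{\bf Abstract:} We study how far Konnov's convergence theorem for markets with local information can be improved. Prices are Lipschitz gradients of convex cost functions, and each round of trade must respect continuous capacity bounds that depend on the current state. We construct a market with three agents and three gross substitute commodities in which, from almost every initial state, no such process converges to an equilibrium. The equilibrium set can still be approached, and it is the same as without local bounds. In a two-agent version the equilibrium is unique, but from almost every initial state it can be approached only with an infinite total volume of trade. On the positive side, a simple process converges if the total cost is strictly convex. It converges with finite total volume if prices are piecewise affine, which covers Konnov's linear technologies.

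\vspace{10pt}\hrule\vspace{10pt}

{\em MS Classification:} 91B50, 91B55, 49J40, 65K10, 90C25

\section{Introduction}

An equilibrium concept is more convincing when some natural process leads the market to equilibrium. For Walrasian models, the classical condition that provides such a process is gross substitutability; see \cite{ABH59,Neg61}. These models have one price vector, known to all the agents.

Konnov \cite{Kon20} proposed a model in which every agent has its own prices and knows its trading opportunities only near the current state. Equilibria then solve a quasi-variational inequality (QVI). He proved that a conditional gradient process yields a sequence whose limit points are all equilibria \cite[Section 6]{Kon20}. The theorem is stated for prices generated by linear technologies, but its proof uses only that prices form the continuous gradient of a convex function. It does not say whether the states converge, or whether the total traded volume is finite.

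We ask whether these stronger properties can be obtained by any process at all. We take box constraints, the case chosen in \cite{Kon20} for implementation, and prices that are Lipschitz gradients of convex costs. A process may use complete information about the market. Its only obligation is to choose each state from the local feasible set of the preceding one.

Our main result is that both properties can fail for all processes at once, even under gross substitutability. With two agents and three commodities, approaching the unique equilibrium can require an infinite volume of trade, growing at any prescribed rate (Theorem \ref{thm:1}). With a third agent, convergence to an equilibrium can be impossible (Theorem \ref{thm:2}). Both statements hold for almost every initial state. Theorem \ref{thm:3} gives the matching positive results. Strict convexity restores convergence, and piecewise affine prices also give a finite volume. So the conclusion of \cite{Kon20} can be strengthened for linear technologies with box constraints, but not in the generality in which its proof works.

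The closest earlier result known to us is due to Bolte and Pauwels \cite{BP22}. They constructed a smooth convex function on which exact coordinate descent spirals without converging; see also \cite{Pow73} and, for the conditional gradient method, \cite{BCP24}. These examples concern particular methods and impose no sign conditions on cross effects. We take the square spiral from this line of work. The main new step is to make it compatible with substitutability. For this we use the pinwheel configuration from the theory of separately convex functions \cite{AH86,Tar93}.

The paper is arranged as follows. Section \ref{sc:2} describes the model. Section \ref{sc:3} constructs the cost function of one agent, and Section \ref{sc:4} places this agent in two markets. Section \ref{sc:5} proves the positive results. Section \ref{sc:6} discusses related work and gives a version for indivisible commodities. Section \ref{sc:7} concludes.

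\section{Basic preliminaries}\label{sc:2}

There are $m$ agents and $n$ commodities. A state is a vector $x=(x^1,\dots,x^m)$, where the entry $x_{ij}$ of $x^i\in\R^n$ is the volume of commodity $j$ sold by agent $i$. Purchases are negative. Agent $i$ has a compact box $\tilde Y_i\subset\R^n$ of total bounds, and the set
$$
\tilde D=\Big\{x \ \Big|\ \sum_i x^i=0,\ x^i\in\tilde Y_i \text{ for all } i\Big\}
$$
is nonempty. We write $a_+=\max\{a,0\}$ and denote by $\pi_V$ the Euclidean projection onto $V$. Our basic assumptions are the following.

{\bf (A1)} {\em For $x\in\tilde D$, the local set of agent $i$ is a box $Y_i(x)=\prod_j[\alpha_{ij}(x),\beta_{ij}(x)]$ with $x^i\in Y_i(x)\subseteq\tilde Y_i$. The functions $\alpha_{ij}$ and $\beta_{ij}$ are continuous.}

{\bf (A2)} {\em The price vector of agent $i$ is $p^i=\nabla\eta_i(x^i)$, where the cost function $\eta_i:\R^n\to\R$ is convex and has an $L$-Lipschitz gradient.}

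Set $\eta(x)=\sum_i\eta_i(x^i)$, $p=\nabla\eta$ and $D(x)=\tilde D\cap\prod_iY_i(x)$. The mapping $D$ is continuous on $\tilde D$ by Hoffman's error bound for linear inequalities. A state $\bar x\in\tilde D$ is an {\em equilibrium} if it solves the QVI
\begin{equation}\label{eq:qvi}
\langle p(\bar x),y-\bar x\rangle\ge0\quad\forall y\in D(\bar x).
\end{equation}
Adding one constant to all prices does not affect (\ref{eq:qvi}), so we do not insist that prices be positive. For the linear technologies of \cite{Kon20} one has
\begin{equation}\label{eq:lin}
p^i=\pi_{V_i}(\bar v^i+x^i/\beta_i),
\end{equation}
where $V_i$ is a polytope, $\bar v^i$ is a reference price and $\beta_i>0$. These prices satisfy {\bf (A2)} and are piecewise affine.

\begin{definition}
{\em A {\em process} is any sequence $\{x^{(k)}\}\subset\tilde D$ with $x^{(k+1)}\in D(x^{(k)})$ for all $k$. Its {\em turnover} is $\frac12\sum_k\|x^{(k+1)}-x^{(k)}\|_1$.}
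\end{definition}

The projection and conditional gradient methods of \cite{Kon20} are processes in this sense. Schemes that jump outside $D(x^{(k)})$, for instance by averaging past states, are not.

A function $g$ with values in $\R\cup\{+\infty\}$ is {\em submodular} if $g(q\vee q')+g(q\wedge q')\le g(q)+g(q')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For $C^2$ functions this means that the mixed second derivatives are nonpositive. The conjugate $\eta_i^*$ is the profit function of agent $i$, and its subgradients are the supplies of this agent.

{\bf (A3)} {\em For each $i$, the function $q\mapsto\eta_i^*(q_1-q_{n+1},\dots,q_n-q_{n+1})$ is submodular on $\R^{n+1}$.}

For single-valued supply, {\bf (A3)} says that raising one price does not raise the supply of any other commodity and does not lower the total supply. This strong form of gross substitutability is known as M$^\natural$-convexity of $\eta_i$; see \cite{Mur03,MS09}.

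\section{A single agent with substitutable commodities}\label{sc:3}

For $q\in\R^4$ set $\osc(q)=\max_jq_j-\min_jq_j$. We call $g:\R^4\to\R$ {\em admissible} if it is convex, continuously differentiable, submodular and nonnegative, vanishes at $0$, and is invariant under adding a constant to all coordinates and under the permutation
\begin{equation}\label{eq:perm}
(q_1,q_2,q_3,q_4)\mapsto(q_3,q_4,q_2,q_1).
\end{equation}
The gradient of such a function has zero sum and vanishes when $\osc(q)=0$.

\begin{proposition}\label{pro:1}
For each $\delta>0$ there is an admissible function $g_\delta$ such that, for all $q$ and $X=\nabla g_\delta(q)$,
$$
g_\delta(q)\ge\osc(q)-\tfrac12,\qquad\|X\|_\infty\le1,\qquad
q_1\le q_2\ \Longrightarrow\ X_1+X_3\le3\delta.
$$
\end{proposition}
{\bf Proof.} Take a convex $C^2$ function $\rho$ with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[\delta,\infty)$. Then $0\le\rho'\le1$ and $(a-\delta)_+\le\rho(a)\le a_+$. Define
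\begin{align*}
\chi(\sigma,\tau)={}&\rho(\sigma-\delta)\rho(\tau+\delta)+\rho(\tau-\delta)\rho(\delta-\sigma)\\
&+\rho(-\sigma-\delta)\rho(\delta-\tau)+\rho(-\tau-\delta)\rho(\sigma+\delta).
\end{align*}
The rotation $(\sigma,\tau)\mapsto(\tau,-\sigma)$ permutes the four terms. Each term is convex in each variable separately. It vanishes, with its derivatives, outside the open quadrant where both arguments of $\rho$ are positive. These four quadrants are disjoint, hence
\begin{equation}\label{eq:chi}
\chi_{\sigma\sigma}\ge0,\qquad\chi_{\tau\tau}\ge0,\qquad|\chi_{\sigma\tau}|\le1.
\end{equation}
Put $\sigma=q_1-q_2$, $\tau=q_3-q_4$, $\omega=q_1+q_2-q_3-q_4$ and
\begin{equation}\label{eq:g}
g(q)=\tfrac12(\sigma^2+\tau^2+\omega^2)+\chi(\sigma,\tau).
\end{equation}
The mixed derivatives of $g$ are
$$
g_{12}=-\chi_{\sigma\sigma},\quad g_{34}=-\chi_{\tau\tau},\quad
g_{13}=g_{24}=-1+\chi_{\sigma\tau},\quad g_{14}=g_{23}=-1-\chi_{\sigma\tau}.
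$$
They are nonpositive by (\ref{eq:chi}). The Hessian also has zero row sums, so it is positive semidefinite. The permutation (\ref{eq:perm}) maps $(\sigma,\tau,\omega)$ to $(\tau,-\sigma,-\omega)$. Thus $g$ is admissible. Each difference of two coordinates of $q$ equals $\pm\sigma$, $\pm\tau$ or $(\pm\omega\pm\sigma\pm\tau)/2$, which gives $g(q)\ge\frac12\osc(q)^2$.

Next, $\partial_1g+\partial_3g$ equals
$$
B(\sigma,\tau)=\sigma+\tau+\chi_\sigma+\chi_\tau.
$$
This function is odd, and by (\ref{eq:chi}) it is nondecreasing in $\sigma$. Near a point $(0,\tau)$ with $\tau\ge0$, only the second term of $\chi$ can be nonzero. Therefore
$$
B(0,\tau)=\tau-\rho(\tau-\delta)+\rho'(\tau-\delta)\rho(\delta)\in[0,3\delta].
$$
It follows that
\begin{equation}\label{eq:B}
B(\sigma,\tau)\le3\delta\quad\text{for all }\sigma\le0\text{ and all }\tau.
\end{equation}

To bound the gradient, set
$$
g_\delta(q)=\min_{w\in\R^4}\{g(w)+\|q-w\|_1\}.
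$$
The expression in braces is convex and submodular in $(q,w)$, and partial minimization preserves both properties; see \cite{Top78}. If $w$ is a minimizer, every subgradient $X$ of $g_\delta$ at $q$ satisfies
$$
X=\nabla g(w),\qquad|X_j|\le1,\qquad X_j=\operatorname{sign}(q_j-w_j)\ \text{ if }q_j\ne w_j.
$$
So $g_\delta$ is continuously differentiable, and it inherits the other conditions of admissibility from $g$. Since $\|q-w\|_1\ge\osc(q)-\osc(w)$ and $g(w)\ge\frac12\osc(w)^2$, we have $g_\delta(q)\ge\osc(q)-\frac12$.

Finally, let $q_1\le q_2$. If $w_1\le w_2$, then (\ref{eq:B}) gives $X_1+X_3\le3\delta$. Otherwise $q_1<w_1$ or $q_2>w_2$, so $X_1=-1$ or $X_2=1$. In both cases $X_1+X_3=-(X_2+X_4)\le0$. \QED

We now add rescaled copies of these functions, so that the error $3\delta$ shrinks as fast as we wish when the volumes tend to zero.

\begin{proposition}\label{pro:2}
Let $\eps_0$ be a positive nondecreasing function on $(0,4]$. There is a strictly convex function $\eta_1:\R^3\to\R$ that satisfies {\bf (A2)}, {\bf (A3)} and $\nabla\eta_1(0)=0$, and has the following property. Let $X\in\R^4$ have zero sum, let $R=\|X\|_\infty\in(0,4]$, and put $q=(\nabla\eta_1(X_1,X_2,X_3),0)$. Then $\osc(q)\le\eps_0(R)$ and
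\begin{equation}\label{eq:sign}
\begin{aligned}
X_1+X_3\ge\eps_0(R)&\Rightarrow q_1>q_2,&\quad X_2+X_3\ge\eps_0(R)&\Rightarrow q_3>q_4,\\
X_2+X_4\ge\eps_0(R)&\Rightarrow q_2>q_1,&\quad X_1+X_4\ge\eps_0(R)&\Rightarrow q_4>q_3.
\end{aligned}
\end{equation}
\end{proposition}
{\bf Proof.} For $k\ge0$ set $r_k=2^{4-k}$, $\nu_k=\eps_0(r_k/8)$ and $\delta_k=\nu_k/200$. We choose numbers $b_k>0$ by induction. Given $b_l$ for $l<k$, the function
$$
G_k(q)=\sum_{i<j}(q_i-q_j)^2+\sum_{l<k}r_lb_l\,g_{\delta_l}(q/b_l)
$$
is admissible. Hence we can take $b_k\le\nu_k$ so small that
\begin{equation}\label{eq:bk}
\osc(q)\le b_k\ \Longrightarrow\ \|\nabla G_k(q)\|_\infty\le\nu_k/4.
\end{equation}
The gradient of the $l$-th term is bounded by $r_l$, and $\sum_lr_l=32$. So $G_k$ converges to an admissible function $G$, with uniform convergence of gradients.

The function $G(\cdot,0)$ on $\R^3$ is strongly convex and differentiable. Its conjugate $\eta_1$ is therefore finite and strictly convex, and has a Lipschitz gradient that vanishes at $0$. The function in {\bf (A3)} is $G$ itself. For $X$ and $q$ as in the statement we have $X=\nabla G(q)$.

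Choose $k$ with $r_k/8<R\le r_k/4$, so that $\nu_k\le\eps_0(R)$. Proposition \ref{pro:1}, convexity and the zero sum of $X$ give
$$
r_k\big(\osc(q)-b_k/2\big)\le G(q)\le\langle X,q\rangle\le2R\osc(q)\le r_k\osc(q)/2.
$$
Thus $\osc(q)\le b_k\le\eps_0(R)$. If $q_1\le q_2$, we apply (\ref{eq:bk}) to $G_k$ and Proposition \ref{pro:1} to the remaining terms:
$$
X_1+X_3\le\nu_k/2+3\sum_{l\ge k}r_l\delta_l\le\nu_k/2+96\delta_k<\eps_0(R).
$$
This proves the first implication in (\ref{eq:sign}). The others follow by applying (\ref{eq:perm}) repeatedly. \QED

\section{Two markets with spiral capacity bounds}\label{sc:4}

Fix any nonincreasing function $\psi:(0,1/4]\to[1,\infty)$ and put
$$
\eps(r)=\int_0^{r/4}\frac{a^2}{800\,\psi(a)}\,da,\qquad0\le r\le1.
$$
This function is continuous and increasing, $\eps(r)\le r/8$, and
\begin{equation}\label{eq:eps}
\eps(4r)\le r^2/(800\,\psi(r))\quad\text{for }0<r\le1/4.
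\end{equation}

We first describe bounds for two volumes $z=(s,t)\in[-1,1]^2$. Write $|z|=\max\{|s|,|t|\}$. With indices taken modulo 4, set
$$
a_0=s+t,\qquad a_1=t-s,\qquad a_2=-a_0,\qquad a_3=-a_1,
$$
$$
c_l=\big(\min\{a_l,\ a_{l+1}+2\eps(|z|)\}\big)_+,\qquad
Z(z)=[s-c_0,s+c_2]\times[t-c_1,t+c_3].
$$
Thus $c_l$ limits {\em move $l$}, where moves $0,1,2,3$ decrease $s$, decrease $t$, increase $s$ and increase $t$, respectively. The new value of $s$ lies between $s$ and $-t$, and the new value of $t$ lies between $t$ and $s$. Hence $|z'|\le|z|$ for all $z'\in Z(z)$.

The sectors $T_l=\{z\mid a_l>0,\ a_{l+1}\ge0\}$ partition the nonzero points, and $a_l+a_{l+1}=2|z|$ on $T_l$. The whole construction is invariant under rotation by a right angle.

\begin{proposition}\label{pro:3}
Let $0<r\le1/4$ and $z^{(k+1)}\in Z(z^{(k)})$ for $0\le k<K$. Suppose that $|z^{(0)}|\ge2r$ and $|z^{(K)}|\le r$. Then the sequence contains at least $\psi(r)$ consecutive steps inside the region $r<|z|<2r$, during which the decreases of $t$ and the increases of $t$ each add up to at least $10\psi(r)$.
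\end{proposition}
{\bf Proof.} Call a maximal stay in one sector, together with the step that leaves it, a {\em stage}. Consider a stage in $T_0=\{-t<s\le t\}$ that starts with $|z|=t=r'$. In $T_0$ we have $c_2=c_3=0$, so $s$ and $t$ do not increase. The value $t$ can decrease only from a point with $s+t<2\eps(r')$. Every step from $T_0$ ends with $s+t\ge-2\eps(r')$, because $c_0\le a_0$ and $c_1\le2\eps(r')$. Therefore, throughout the stage,
\begin{equation}\label{eq:stage}
|z|\ge t\ge r'-4\eps(r')\ge r'/2.
\end{equation}
The inequality $s\le t$ is preserved, since $c_1\le t-s$. So the first point outside $T_0$ has $s\le-t\le-r'/2$. It lies in $T_1$ and has $t>0$.

By rotation, the sectors are visited in cyclic order, and a stage in $T_0$ other than the first stage starts with $s>0$. Consequently, a stage in $T_l$ that is neither first nor last makes move $l$ by a total amount of at least $r'/2$.

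Assign to each stage the interval between its final and initial values of $|z|$. These intervals cover $[r,2r]$. If one of them meets $[r,2r]$, then (\ref{eq:stage}) gives $r'\le4r$, so its length is at most $h=4\eps(4r)$. The stages whose intervals meet $(r+h,2r-h)$ are consecutive and lie inside $r<|z|<2r$. In particular, none of them is first or last. By (\ref{eq:eps}), their number is at least
$$
r/h-2\ge100\,\psi(r)/r.
$$
Each sector contains at least $20\psi(r)/r$ of them, and each of them makes its move by at least $r/2$. \QED

{\bf The two-agent market.} Let $n=3$ and write $x^1=(s,v,t)$, $z=(s,t)$. Agent 1 has the cost function of Proposition \ref{pro:2} with $\eps_0(R)=\frac12\eps(R/4)$, and
$$
\tilde Y_1=[-1,1]\times[-2,2]\times[-1,1],
$$
$$
Y_1(x)=[s-c_0,s+c_2]\times[-2,2]\times[t-c_1,t+c_3].
$$
Agent 2 has
$$
\eta_2(x^2)=\tfrac12(x_{21}+x_{22})^2,\qquad Y_2(x)=\tilde Y_2=[-4,4]^3.
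$$
For this agent, the function in {\bf (A3)} equals $\frac12(q_1-q_4)^2$ on the sublattice $\{q_1=q_2,\ q_3=q_4\}$ and $+\infty$ elsewhere. It is therefore submodular.

\begin{theorem}\label{thm:1}
The two-agent market satisfies {\bf (A1)}--{\bf (A3)}, and $\eta$ is strictly convex on $\tilde D$. Moreover:

(i) The only equilibrium is $x=0$, with or without the local bounds.

(ii) Let $0<r\le1/4$. A process that starts with $\max\{|x_{11}|,|x_{13}|\}\ge2r$ needs at least $\psi(r)$ steps, and turnover at least $\psi(r)$, to reach $\|x\|_\infty\le r$.

(iii) A process that starts with $(x_{11},x_{13})\ne0$ and has the equilibrium as a limit point has infinite turnover.
\end{theorem}
{\bf Proof.} The assumptions hold by construction. Since $x^2=-x^1$, strict convexity follows from that of $\eta_1$. All prices vanish at $x=0$, so this state is an equilibrium. It is also the only minimizer of $\eta$ on $\tilde D$, hence the only equilibrium without local bounds.

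Suppose that $x\ne0$ is an equilibrium. Put $u=s+v$ and
$$
X=(s,\ u-s,\ t,\ -u-t),
$$
and let $R\in(0,4]$ and $q$ be as in Proposition \ref{pro:2}. Then
$$
p^1-p^2=(q_1+u,\ q_2+u,\ q_3),\qquad|q_2|\le\eps_0(R)\le R/64<1.
$$
The volume $v$ may be chosen freely in $[-2,2]$. The number $q_2+u$ is positive if $v=2$ and negative if $v=-2$. Hence (\ref{eq:qvi}) forces $q_2+u=0$, and
$$
p^1-p^2=(q_1-q_2,\ 0,\ q_3-q_4).
$$
Also $R\le|z|+|u|\le|z|+R/64$, so $|z|\ge R/2>0$. With $e=\eps(|z|)$ we get $|u|\le\eps_0(R)\le e/2$.

The sums $X_1+X_3$, $X_2+X_3$, $X_2+X_4$ and $X_1+X_4$ equal $a_0$, $a_1+u$, $a_2$ and $a_3-u$. By (\ref{eq:sign}), the derivative of $\eta$ along move $l$ is therefore negative whenever $a_l\ge e$.

Let $z\in T_l$. If $a_l\ge e$, then $c_l>0$, and move $l$ violates (\ref{eq:qvi}). If $a_l<e$, then
$$
a_{l+1}=2|z|-a_l>e,\qquad a_{l+2}+2e=2e-a_l>0.
$$
So $c_{l+1}>0$, and move $l+1$ violates (\ref{eq:qvi}). This proves (i).

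Assertion (ii) follows from Proposition \ref{pro:3}. For (iii), apply that proposition to $r=2^{-k}$ for all large $k$. The regions are disjoint, and each contributes turnover at least 1. \QED

{\bf The three-agent market.} We now use the infinite turnover to pump commodity 3 back and forth between two agents. Add a third agent with
$$
\eta_3=0,\qquad\tilde Y_3=\{0\}\times\{0\}\times[-3,3],
$$
and write $y=x_{33}$. Its function in {\bf (A3)} is the indicator of the sublattice of constant vectors.

Take a continuous function $\lambda:(0,1]\to[-2,2]$ that equals $2(-1)^k$ on $[4^{-k},2\cdot4^{-k}]$ for $k\ge1$. We abbreviate $\lambda(|z|)$ to $\lambda$. The volumes of commodity 3 for agents 2 and 3 may change within the following limits:
$$
\begin{array}{c|c|c}
&\text{largest increase}&\text{largest decrease}\\ \hline
\text{agent 2}&\min\{c_1,(y-\lambda)_+\}&\min\{c_3,(\lambda-y)_+\}\\
\text{agent 3}&\min\{c_1,(\lambda+1-y)_+\}&\min\{c_3,(y+1-\lambda)_+\}
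\end{array}
$$
All four limits are zero at $z=0$. The other data of agents 1 and 2 are unchanged.

\begin{theorem}\label{thm:2}
The three-agent market satisfies {\bf (A1)}--{\bf (A3)}. Its equilibria, with or without the local bounds, are the states with $x^1=0$. If a process starts with $(x_{11},x_{13})\ne0$ and has an equilibrium as a limit point, then
$$
\limsup_{k\to\infty}x^{(k)}_{33}\ge1,\qquad\liminf_{k\to\infty}x^{(k)}_{33}\le-1.
$$
In particular, no process with such an initial state converges to an equilibrium.
\end{theorem}
{\bf Proof.} The new limits are continuous at $z=0$, since $c_l\le2|z|$. They keep $y$ in $[-3,3]$. They also keep $x_{23}=-t-y$ in $[-4,4]$, because $t-c_1$ and $t+c_3$ lie in $[-1,1]$. So the assumptions hold.

Agents 2 and 3 both have price zero for commodity 3. If $c_1>0$, at least one of them may increase this volume. If $c_3>0$, at least one may decrease it. So every move permitted to agent 1 has a counterpart, and the proof of Theorem \ref{thm:1}(i) shows that equilibria have $x^1=0$. Conversely, all prices vanish at such states, so they are equilibria even without local bounds.

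For a process as in the statement, $|z^{(k)}|$ decreases to zero. Apply Proposition \ref{pro:3} with $r=4^{-l}$, where $l$ is large and even. On the steps it provides, $\lambda=2$. Suppose that $y\le1$ throughout these steps. Then agent 3 cannot decrease its volume of commodity 3, and agent 2 cannot increase its own. By the balance equation, each decrease of $t$ raises $y$ by at least the same amount. Thus $y$ grows by at least 10, which is impossible in $[-3,3]$. Hence $y>1$ at one of these states.

For odd $l$ we have $\lambda=-2$. While $y\ge-1$, agent 3 cannot increase its volume and agent 2 cannot decrease its own. The increases of $t$ then give a state with $y<-1$ in the same way. \QED

\section{Convergence of dynamic processes}\label{sc:5}

We now show what can be achieved. By {\bf (A1)}, the set $D(x)$ is a product of sets $D_j(x)\subset\R^m$, one for each commodity. Write $x_{(j)}=(x_{1j},\dots,x_{mj})$, and similarly $p_{(j)}$. The following process is a sequential form of the projection method in \cite{Kon20}. It uses only current prices and bounds.

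\medskip
\noindent{\bf Method (SPM).} Choose $x^{(0)}\in\tilde D$ and $\theta\in(0,1/L)$. In round $k$, start with $x=x^{(k)}$. For $j=1,\dots,n$ in turn, replace
\begin{equation}\label{eq:spm}
x_{(j)}\quad\text{by}\quad\pi_{D_j(x^{(k)})}\big[x_{(j)}-\theta p_{(j)}(x)\big].
\end{equation}
The resulting state is $x^{(k+1)}$.
\medskip

Let $\mathcal T$ be the finite set of {\em trade directions}. These are the Euclidean unit vectors in $\R^{mn}$ that transfer one commodity between two agents. A segment traversed in a direction $d\in\mathcal T$ is {\em profitable} if $\langle p(x),d\rangle<0$ at all its points. For a subspace $E$ set $u_E(x)=\|\pi_E\,p(x)\|$.

\begin{proposition}\label{pro:4}
Suppose that {\bf (A2)} holds and $p$ is piecewise affine, with finitely many polyhedral pieces. Let $E$ be spanned by trade directions. Then there are $C,\gamma>0$ with the following property. Let a finite polygonal path from $x$ consist of profitable segments parallel to $E$, called regular, and of arbitrary other segments of total length $W$. If $u_E(x)+W\le\gamma$, then its length is at most $C(u_E(x)+W)$.
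\end{proposition}
{\bf Proof.} We use induction on $\dim E$. The case $E=\{0\}$ is trivial.

{\em Step 1: an error bound.} We may take the pieces closed and full-dimensional. On each of them $p(y)=Hy+b$ with $H$ symmetric and positive semidefinite. The projection of $p(y)$ onto $E\cap\ker H$ is constant on the piece. So there is $\gamma_0>0$ such that this projection is zero on every piece meeting the open set $U=\{u_E<\gamma_0\}$. It follows that, for some $\mu>0$,
$$
\langle Hw,w\rangle\ge\mu\|w\|^2\quad\text{for }w=\pi_E\,p(y),\ y\in U,
$$
where $H$ belongs to any piece containing $y$.

Along the flow $\dot y=-\pi_E\,p(y)$ from $y\in U$, we thus have $\dot u_E\le-\mu u_E$ almost everywhere. The flow converges to a point $\hat y\in y+E$ with $p(\hat y)\perp E$, and it lowers $\eta$ by at most $u_E(y)^2/(2\mu)$. Put
$$
\varphi(y)=\Big(\eta(y)-\min_{y+E}\eta\Big)^{1/2}=\big(\eta(y)-\eta(\hat y)\big)^{1/2}.
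$$
The standard inequality for convex functions with Lipschitz gradient gives $\|p(y)-p(\hat y)\|^2\le2L\varphi(y)^2$. Hence
\begin{equation}\label{eq:eb}
\sqrt{2\mu}\,\varphi\le u_E\le\sqrt{2L}\,\varphi\quad\text{on }U.
\end{equation}
By convexity, $\eta\ge\eta(\hat y)+\langle p(\hat y),v\rangle$ on $y+v+E$. With $M=\sqrt{L/2}$ this yields
$$
\varphi(y+v)^2\le\varphi(y)^2+\langle p(y)-p(\hat y),v\rangle+\tfrac L2\|v\|^2\le\big(\varphi(y)+M\|v\|\big)^2.
$$
Thus $\varphi$ is $M$-Lipschitz on $U$.

Parametrize the path by arc length as $x(t)$, $0\le t\le T$. Let $W(t)$ be the length of its irregular part up to time $t$. The function $\varphi$ decreases on regular segments. By (\ref{eq:eb}), for small $\gamma$ the path stays in $U$ and
\begin{equation}\label{eq:small}
u_E(x(t))\le C_1(u_E(x)+W)
\end{equation}
with a constant $C_1$. The continuous function $\Lambda(t)=\varphi(x(t))-(M+1)W(t)$ is nonincreasing. On irregular segments it decreases at rate at least 1.

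{\em Step 2: decrease over a short time.} Let $C',\gamma'$ serve for all proper subspaces of $E$ spanned by trade directions. Choose $C_0$ such that $\|\pi_Fw\|\le C_0\max_{d\in\mathcal B}|\langle w,d\rangle|$ for all $w$ whenever a nonempty set $\mathcal B\subseteq\mathcal T$ spans $F$. Fix $\kappa\in(0,1)$ with $C_0\kappa<1$ and $4LC'C_0\kappa\le1$.

Let $y=x(t)$ and $u=u_E(y)>0$. By the pigeonhole principle, there is $h=\kappa^lu$, with an integer $0\le l\le|\mathcal T|$, such that no number $|\langle p(y),d\rangle|$ with $d\in\mathcal T\cap E$ lies in $(\kappa h,h]$. Let $F$ be spanned by those $d\in\mathcal T\cap E$ for which this number is at most $\kappa h$. Then $u_F(y)\le C_0\kappa h<u$, so $F\ne E$.

Put $\ell=h/(2L)$ and suppose that $t+\ell\le T$. Let $W'$ be the length of the part of the path on $[t,t+\ell]$ that is irregular or not parallel to $F$. By (\ref{eq:small}), we have $u_F(y)+W'\le u+\ell\le\gamma'$ if $\gamma$ is small. The induction hypothesis gives
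$$
\ell\le C'(C_0\kappa h+W')\le\ell/2+C'W',
$$
so $W'\ge\ell/(2C')$. On this time interval, $p$ differs from $p(y)$ by at most $h/2$. Hence $\eta$, and with it $\varphi^2$, decreases at rate at least $h/2$ on regular segments not parallel to $F$. Also $\varphi\le2u/\sqrt{2\mu}$ there, and $h\ge\kappa^{|\mathcal T|}u$. So $\varphi$ decreases on these segments at a rate bounded below by a positive constant. We conclude that
\begin{equation}\label{eq:dec}
\Lambda(t)-\Lambda(t+\ell)\ge c\ell,
\end{equation}
where $c\in(0,1]$ does not depend on the path or on $t$. If $u=0$ and $t<T$, the path continues along an irregular segment, and (\ref{eq:dec}) holds for all small $\ell>0$.

{\em Step 3: summation.} Let $t^*$ be the largest $t\le T$ with $\Lambda(0)-\Lambda(t)\ge ct$. By Step 2 and maximality, $T-t^*\le u_E(x(t^*))/(2L)$. Also $ct^*\le\varphi(x)+(M+1)W$. Now (\ref{eq:eb}) and (\ref{eq:small}) give the result. \QED

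\begin{theorem}\label{thm:3}
Suppose that {\bf (A1)} and {\bf (A2)} hold, and let $\{x^{(k)}\}$ be generated by (SPM). Then:

(i) All its limit points are equilibria.

(ii) If $\eta$ is strictly convex on $\tilde D$, it converges to an equilibrium.

(iii) If $p$ is piecewise affine, in particular for the prices (\ref{eq:lin}), it has finite turnover and converges to an equilibrium.

(iv) The conclusion of (iii) also holds if $m=n=2$ and {\bf (A3)} is satisfied.
\end{theorem}
{\bf Proof.} Let $\Delta$ be the change made in (\ref{eq:spm}). The projection satisfies
\begin{equation}\label{eq:proj}
\langle\theta p_{(j)}(x)+\Delta,\ y-x_{(j)}-\Delta\rangle\ge0\quad\forall y\in D_j(x^{(k)}).
\end{equation}
Taking $y=x_{(j)}$ shows that $\eta$ drops by at least $(1/\theta-L/2)\|\Delta\|^2$. So the changes tend to zero. Passing to the limit in (\ref{eq:proj}) along a convergent subsequence, and using the continuity of $D$, we obtain (i).

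The balance equation has a multiplier $\lambda$ such that the new value of $x_{ij}$ is the projection of $x_{ij}-\theta(p_{ij}-\lambda)$ onto an interval containing $x_{ij}$. So $x_{ij}$ decreases only if $p_{ij}>\lambda$, and then by at most $\theta(p_{ij}-\lambda)$. Since $\theta L<1$, this price stays above $\lambda$ during the decrease. Likewise, prices stay below $\lambda$ during increases. Matching decreases with increases splits (\ref{eq:spm}) into finitely many profitable segments. Thus the process follows a path of profitable segments in $\tilde D$, whose length is $\sqrt2$ times the turnover. If this length is finite, the process converges.

Let $\bar x$ be a limit point. Let $E$ be spanned by the trade directions orthogonal to $p(\bar x)$, so that $u_E(\bar x)=0$. There are $c,r>0$ such that $|\langle p(x),d\rangle|\ge c$ for $d\in\mathcal T\setminus E$ and $\|x-\bar x\|\le2r$. Consider a part of the path that starts at $x^{(k)}$ and stays in this ball. Its segments not parallel to $E$ have total length at most
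$$
W_k=\big(\eta(x^{(k)})-\eta(\bar x)\big)/c\to0.
$$

If the process does not converge, then, after reducing $r$, such parts lead from points $x^{(k)}\to\bar x$ to the sphere $\|x-\bar x\|=r$. A limit $y$ of their endpoints lies in $\tilde D\cap(\bar x+E)$. It satisfies $y\ne\bar x$, $\eta(y)=\eta(\bar x)$ and $\langle p(\bar x),y-\bar x\rangle=0$. This excludes strict convexity and proves (ii).

If the path has infinite length, it has parts of length $r$ starting at points $x^{(k)}\to\bar x$. For piecewise affine $p$, Proposition \ref{pro:4} gives $r\le C(u_E(x^{(k)})+W_k)\to0$. This contradiction proves (iii).

In case (iv), each $\eta_i$ is supermodular, being the conjugate of a submodular function \cite[Section 8.1]{Mur03}. For $h(s,t)=\eta_1(s,-t)+\eta_2(-s,t)$, each partial derivative is therefore nonincreasing in the other variable. In the set $\{h_s\le0,\ h_t\le0\}$, profitable segments only increase the variables, and they cannot leave this set. The same holds, with decreases, in $\{h_s\ge0,\ h_t\ge0\}$. Before the path enters one of these sets, both derivatives keep their signs. So the path consists of at most two coordinatewise monotone parts and has finite length. \QED

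By (i), the equilibrium set can be approached from every state in both markets of Section \ref{sc:4}. Theorem \ref{thm:2} shows that no process can upgrade (i) to convergence. Theorem \ref{thm:1} shows that no process can upgrade (ii) to finite turnover. By (iv), two commodities would not suffice in Theorem \ref{thm:1}.

\section{Relationships with some other results}\label{sc:6}

The stability theorems in \cite{ABH59,Neg61} concern a common price vector that responds to excess demand. Our examples do not contradict them. In both markets, the prices of all agents tend to a common vector along any process that approaches the equilibrium set. What fails is the behavior of the volumes, which define the state in \cite{Kon20}.

Finite total movement under an arbitrary schedule of interactions is known for scalar averaging systems with suitably reciprocal influence \cite{Cha11,HT13}. It is also known for products of projections onto finitely many subspaces of a Euclidean space \cite{GT19}, which correspond to exact directional minimization of a quadratic function. Proposition \ref{pro:4} is a piecewise quadratic result of the same kind, and induction over subspaces is a familiar device in that setting. Under {\bf (A3)}, the Jacobian of a smooth supply has the sign pattern of a graph Laplacian, so one might expect the behavior of averaging systems. Theorem \ref{thm:1} shows that this analogy fails.

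The construction also applies to indivisible commodities. A function $f$ on the integer vectors with zero sum is {\em M-convex} if, whenever $X_i>Y_i$, there is $j$ with $X_j<Y_j$ and
$$
f(X)+f(Y)\ge f(X-e_i+e_j)+f(Y+e_i-e_j),
$$
where $e_i$ are the coordinate vectors. Eliminating one coordinate gives an {\em M$^\natural$-convex} function. An {\em elementary step} adds one unit, removes one unit, or exchanges one unit for another. If the minimizer $x^*$ is unique, steepest descent by elementary steps reaches it from $x$ in at most $\|x-x^*\|_1$ steps \cite[Section 10.1]{Mur03}. Other improving sequences can be longer by an arbitrary power.

\begin{proposition}\label{pro:5}
For all integers $k\ge1$ and $N\ge24$, there is an M$^\natural$-convex function on $\Z^{3k}$ with unique minimizer $0$ that admits a strictly decreasing sequence of at least $N\lfloor N/24\rfloor^k$ elementary steps from $Ne_1$ to $0$ inside $[-N,N]^{3k}$.
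\end{proposition}
{\bf Proof.} Take $g$ from (\ref{eq:g}) with $\delta=1$ and $\rho(a)=a_+$. It is a limit of the smooth functions considered there, so it is submodular. It is integer-valued on $\Z^4$ and invariant under adding constants. By the discrete conjugacy theorem \cite[Section 8.2]{Mur03}, these properties imply that
$$
f(X)=\max_{q\in\Z^4}\{\langle X,q\rangle-g(q)\},\qquad\textstyle\sum_jX_j=0,
$$
is integer-valued and M-convex. Also $f\ge f(0)=0$.

The difference $g(q+e_1+e_3)-g(q)$ is nondecreasing in $\sigma$. At $\sigma=0$ it equals
$$
\tau+1+2(-\tau-2)_+-(|\tau|-1)_+\le2.
$$
A maximizer $q$ for $X$ satisfies $X_1+X_3\le g(q+e_1+e_3)-g(q)$. So $X_1+X_3\ge3$ forces $q_1>q_2$, and then $f(X+e_1-e_2)\ge f(X)+1$.

By the symmetry (\ref{eq:perm}), on the plane $X=(s,-s,t,-t)$ a unit move $l$ lowers $f$ whenever $a_l\ge3$ after the move. Hence $f$ decreases along the spiral
$$
(N,0),\ (N,N-3),\ (6-N,N-3),\ (6-N,9-N),\ (N-12,9-N),\ \dots
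$$
At least $\lfloor N/24\rfloor$ of its sides decrease $s$ by $N$ or more. We call them long sides.

For small $\gamma>0$, the function $f_\gamma=f+\gamma\|\cdot\|^2$ still drops by at least $1/2$ at each step. It is M-convex, since the added term is separable and convex, and $0$ is its only minimizer. The exchange inequality with $Y=0$ extends the descent to $0$ without increasing any $|X_j|$. Eliminating $X_2$ proves the case $k=1$.

For general $k$, take the M$^\natural$-convex function $\sum_{l=1}^k\gamma^lf_\gamma(X^l)$ of $k$ separate triples $(X^l_1,X^l_3,X^l_4)$. Run the above descent in the first triple. In the first $N$ steps of each long side, exchange the unit of $X^1_1$ for a unit of $X^2_1$ instead of removing it. For small $\gamma$ these steps still improve. They bring the second triple to the start of its spiral. Now run the descent for triples $2,\dots,k$ recursively, which returns them to $0$, and then resume the first triple. Each additional triple multiplies the number of steps by at least $\lfloor N/24\rfloor$. \QED

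\section{Conclusions}\label{sc:7}

For continuous box constraints and convex costs with Lipschitz gradients, a local process can always approach the equilibrium set. Strict convexity gives convergence, and piecewise affine prices give finite turnover as well. Without the respective assumption, each of these conclusions can fail for every process that approaches equilibrium, even with three gross substitute commodities.

We do not know whether infinite turnover can be forced with two substitutable commodities and more than two agents. It would also be useful to bound the turnover for linear technologies in terms of their coefficients.

\end{document}
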